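# Logarithmically many long lineages determine population growth when cellular memory is short

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard estimators of population growth from single-cell lineages break down unless the number of lineages grows exponentially with their duration. We ask how many lineages the best possible estimator needs when phenotypes are hidden and a shared, unobserved environment changes arbitrarily in time. Suppose that a lineage forgets its past and that reproductive values differ by a bounded factor. We construct an estimator whose error from $M$ lineages of $n$ frames is $O(e^{-cM}+(Mn)^{-c})$, and we prove that the worst-case error cannot decay faster than exponentially in $M$. Accuracy $\epsilon$ therefore takes $\Theta(\ln(1/\epsilon))$ lineages at every duration beyond a power of $1/\epsilon$. For cell cycles that pass through a sequence of stages and have a minimal generation time, we find the long-time minimax error exactly. It is of order $(3-2\sqrt2)^M/M$, whatever the number of stages. Finally, we locate a sharp threshold. Exponentially many lineages become necessary, in the worst case, when a lineage can retain more than half of its memory over one minimal generation time.

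## I. Introduction

Microbial fitness is a property of populations, but the most detailed measurements follow single cells. A mother machine records the divisions along $M$ separate lineages. Let $N_n$ be the number of divisions of one lineage in $n$ imaging frames. If the retained daughter is statistically equivalent to her sister, a freely growing colony would have mean size $\mathbb E[2^{N_n}]$ [2,3]. Its growth rate is

$$\Lambda_n=\frac1n\ln \mathbb E\big[2^{N_n}\big].\tag{1}$$

The estimator of Ref. [3] replaces this expectation by a sample mean, and Ref. [4] gives a dual version at a fixed number of divisions. GrandPre, Levien and Amir [1] identified two biases in these estimators. Short lineages give a finite-time bias of order $1/n$. Long lineages give a nonlinear averaging bias: once $n$ exceeds a multiple of $\ln M$, a few extremal lineages dominate the sample mean, as in the frozen phase of the Random Energy Model. Similar exponential sample requirements are known for other exponential averages [5,6].

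This leaves open whether the obstruction lies in the estimators or in the data. The question is sharpest when conditions change during the experiment. There is then no justification for extrapolating in $1/n$, or for treating successive pieces of a lineage as replicates. Each moment is witnessed by only $M$ cells.

We answer the question in this time-dependent setting. Section II states the results. In Section III we assume that lineages forget their past and have comparable reproductive values. We expand $\Lambda_n$ in a geometrically convergent series whose $k$th term has an unbiased estimator from $k$ lineages. In Section IV we treat staged cell cycles with a minimal generation time, where no forgetting assumption is needed and the optimal long-time error can be computed exactly. Section V gives the lower bounds and the memory threshold at which extremal events defeat every estimator. Appendix C describes the origins of the methods.

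## II. Model and minimax error

The hidden state of a lineage, which may include its age and phenotype, is a Markov chain $x_0,\dots,x_n$ on a standard Borel space. Its initial law and transition kernels $h_1,\dots,h_n$ are unknown. The time dependence of the kernels represents the environment. If the environment is random, we condition on it.

The indicator $\chi_t=\chi_t(x_t)\in\{0,1\}$ records a division in frame $t$. The data are $M$ independent copies of $(\chi_1,\dots,\chi_n)$. Put

$$N_{s,t}=\sum_{s<k\le t}\chi_k,\qquad Z_{s,t}=\mathbb E\big[2^{N_{s,t}}\big],\qquad r_{s,t}(x)=\mathbb E\big[2^{N_{s,t}}\mid x_s=x\big].$$

The reproductive value $r_{s,t}(x)$ is the mean number of descendants at time $t$ of a cell in state $x$ at time $s$. For a class $\mathcal C$ of models, the minimax error is

$$\varepsilon(\mathcal C;M,n)=\inf_{\hat\Lambda}\ \sup_{\mathcal C}\ \sqrt{\mathbb E\big[(\hat\Lambda-\Lambda_n)^2\big]}.$$

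We measure memory by the Dobrushin coefficient $\delta(P)\in[0,1]$, the largest total variation distance between two rows of a Markov kernel $P$. It is submultiplicative, and $\operatorname{osc}(Pf)\le\delta(P)\operatorname{osc}f$, where $\operatorname{osc}=\sup-\inf$.

Two constants will recur:

$$\theta=3-2\sqrt2\approx0.1716,\qquad E_M=\min_{\deg q\le M}\ \max_{0\le p\le1}\big|\ln(1+p)-q(p)\big|.$$

A classical calculation (Appendix B) gives

$$\frac{2\theta^{M+1}}{M+1}\le E_M\le\frac{2\theta^{M+1}}{(M+1)(1-\theta)}.\tag{2}$$

### A. Hidden heritable phenotypes

For $m\ge1$, $0\le\rho<1$ and $Q\ge1$, let $\mathcal C(m,\rho,Q)$ consist of all models satisfying:

- **(A1) Forgetting.** $\delta(h_{s+1}\cdots h_{s+m})\le\rho$ for $0\le s\le n-m$.
- **(A2) Comparable reproductive values.** $r_{s,t}(x)\le Q\,r_{s,t}(x')$ for all $s\le t$ and all $x,x'$.

Appendix A verifies both conditions for a general model of inherited generation times.

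**Theorem 1.** *There are $c,C>0$, depending only on $m,\rho,Q$, such that for all $M,n\ge1$,*

$$E_M\ \le\ \varepsilon\big(\mathcal C(m,\rho,Q);M,n\big)\ \le\ C\big(e^{-cM}+(Mn)^{-c}\big).$$

*Consequently, as $\epsilon\to0$, the least number of lineages giving error at most $\epsilon$ is $\Theta(\ln(1/\epsilon))$, uniformly over $n\ge(2C/\epsilon)^{1/c}$.*

The upper bound decreases with $n$, so there is no frozen phase.

### B. Staged cell cycles

A *staged* model, a time-dependent version of Kendall's [7], has $\kappa\ge1$ stages arranged in a ring. Each frame consists of finitely many steps. In a step, the cell either stays where it is or advances one stage, with a probability that may depend arbitrarily on the stage and the step. Completing the ring is a division. The initial stage has any law.

Let $\mathcal S_d$ consist of all staged models, with any $\kappa$, in which any $d$ consecutive frames almost surely contain at most one division. Thus $d$ is a minimal generation time. For example, one may take $\kappa=d$ and one step per frame.

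**Theorem 2.** *For all $M\ge1$ and $n\ge d\ge1$,*

$$\frac{\lfloor n/d\rfloor}{n}E_M\ \le\ \varepsilon(\mathcal S_d;M,n)\ \le\ \frac1d\Big[E_M+C_M\,(d/n)^{1/(2M+1)}\Big],$$

*where $C_M$ depends only on $M$. In particular,*

$$\lim_{n\to\infty}\varepsilon(\mathcal S_d;M,n)=E_M/d.$$

In units of $1/d$, the limiting error is below $4.1\times10^{-3}$ for two lineages and below $1.1\times10^{-5}$ for five.

### C. The memory threshold

Let $\mathcal H_d(\rho)$ consist of the models that satisfy (A1) with $m=d$ and have $N_{s,t}\le1$ from every state $x_s$ whenever $t-s\le d$. Here $\rho$ bounds the memory retained over one minimal generation time. Condition (A2) is not assumed.

**Theorem 3.** *If $\rho<1/2$, the upper bound of Theorem 1 holds for $\mathcal H_d(\rho)$, with constants depending on $d,\rho$. If $\rho>1/2$, then*

$$\varepsilon\big(\mathcal H_d(\rho);M,n\big)\ \ge\ \frac{\lfloor n/d\rfloor\ln(2\rho)-\ln(2M)}{3n}.$$

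Above the threshold, even the fixed accuracy $\ln(2\rho)/(6d)$ requires $M$ to grow exponentially with $n$.

## III. Nonlinear averaging bias and a convergent replica expansion

A product of $k$ expectations has an unbiased estimator from $k$ lineages, obtained by using one lineage for each factor. To prove the upper bound in Theorem 1, we therefore approximate $\ln Z_{0,n}$ by a low-degree polynomial in the $Z_{s,t}$. Its monomials will be local in time, so that fluctuations average out along the lineages.

### A. Factorization into blocks

Set $\eta=1/200$, and choose a multiple $\ell$ of $m$ such that

$$\Big(1-\frac{1-\rho}{2^mQ}\Big)^{\ell/m}\le\frac\eta Q.\tag{3}$$

Add $2\ell$ frames before the record and fewer than $\ell$ after it, to obtain $J=\lceil n/\ell\rceil+2$ blocks of length $\ell$. In each added frame no division occurs, and the state is redrawn from the initial law. This preserves (A1), (A2) and the mean final population.

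*For the rest of this section, the indices of $N$, $Z$ and $r$ count blocks.* Thus $n\Lambda_n=\ln Z_{0,J}$.

Let $\pi_j$ be the law of the state at the end of block $j$. Let $G_j$ be the transition kernel across block $j$, with each path weighted by $2^{N_{j-1,j}}$. Then $Z_{s,t}=\pi_sG_{s+1}\cdots G_t1$. Define

$$z_j=Z_{j-1,j},\qquad y_j=Z_{j-1,j+1},\qquad \Pi_j=\frac{(G_j1)\otimes(\pi_{j-1}G_j)}{z_j},\qquad D_j=G_j-\Pi_j,$$

where $f\otimes\nu$ is the kernel $f(x)\nu(dx')$. Note that $\pi_{j-1}D_j=0$ and $D_j1=0$. The added frames make $y_1=1$.

Since the $\Pi_j$ have rank one, each integer interval $I=[a,b]\subset[2,J-1]$ determines a number $\beta_I$ through

$$\Pi_{a-1}D_a\cdots D_b\,\Pi_{b+1}=\beta_I\,\Pi_{a-1}\Pi_a\cdots\Pi_b\,\Pi_{b+1}.\tag{4}$$

Expanding each $D_j=G_j-\Pi_j$ expresses this number in observable quantities:

$$\beta_I=\frac{A_I}{\prod_{j=a-1}^{b}y_j},\qquad A_I=\sum_{T\subset I}(-1)^{|T|}\prod_{j\in I\setminus T}z_j\ \prod_{i=0}^{|T|}Z_{t_i-1,\,t_{i+1}}.\tag{5}$$

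Here $t_1<\dots<t_{|T|}$ are the elements of $T$, with $t_0=a-1$ and $t_{|T|+1}=b+1$. Each of the $2^{|I|}$ monomials in $A_I$ has degree $|I|+1$, and the lengths of its time windows add up to $2|I|+2$ blocks.

**Lemma 1.** $|\beta_I|\le(3\eta)^{|I|}$.

*Proof.* Write $r_j=r_{j,J}$, and put $\tilde X_j=r_{j-1}^{-1}X_jr_j$ for $X=G,\Pi,D$. Equation (4) is unchanged by this transformation.

The kernel $\tilde G_j$ is Markov, and it is a product of $\ell/m$ Markov kernels of the same form, each spanning $m$ frames. Each of these dominates $(2^mQ)^{-1}$ times the corresponding unweighted kernel. Indeed, path weights are at least 1, and by (A2) any initial reproductive value is at most $2^mQ$ times any final one. By (A1), any two of its rows therefore share mass at least $(1-\rho)/(2^mQ)$. Equation (3) gives $\delta(\tilde G_j)\le\eta/Q$.

Now $\tilde\Pi_j=g_j\otimes\nu_j$, where $\nu_j$ is the probability measure proportional to $(\pi_{j-1}r_{j-1})\tilde G_j$. In particular, $\nu_j$ is a mixture of rows of $\tilde G_j$. From $D_j1=0$ we get

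$$g_j=\frac{\tilde G_j(1/r_j)}{\nu_j(1/r_j)}.$$

Hence $|g_j-1|\le\eta(Q-1)/Q$. As an operator on bounded functions, $\tilde D_j$ has norm at most $2\eta/Q+\eta(Q-1)/Q\le2\eta$. It follows that

$$|\beta_I|=\frac{|\nu_{a-1}\tilde D_a\cdots\tilde D_b\,g_{b+1}|}{\prod_{j=a-1}^b\nu_j(g_{j+1})}\le\frac{(2\eta)^{|I|}(1+\eta)}{(1-\eta)^{|I|+1}}\le(3\eta)^{|I|}.\qquad\square$$

Next expand $Z_{0,J}=\pi_0(\Pi_1+D_1)\cdots(\Pi_J+D_J)1$. Terms containing $D_1$ or $D_J$ vanish. Applying (4) to each maximal run of $D$'s gives

$$Z_{0,J}=\Xi_{J-1}\prod_{j=2}^{J-1}\frac{y_j}{z_j}.\tag{6}$$

Here $\Xi_j$ is the sum of $\prod_I\beta_I$ over all collections of disjoint, nonadjacent intervals in $[2,j]$. It satisfies $\Xi_0=\Xi_1=1$ and

$$\Xi_j=\Xi_{j-1}+\sum_{a=2}^j\beta_{[a,j]}\,\Xi_{a-2}.$$

Consequently $\Xi_j=\prod_{i\le j}(1+\xi_i)$, where $\xi_1=0$ and

$$\xi_j=\sum_{a=2}^j\beta_{[a,j]}\prod_{i=a-1}^{j-1}(1+\xi_i)^{-1}.\tag{7}$$

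This recursion is well defined in any commutative unital Banach algebra in which $\|\beta_I\|\le6^{-|I|}$ for all $I$. Indeed, induction gives $\|(1+\xi_i)^{-1}\|\le2$ and

$$\|\xi_j\|\le\sum_{k\ge1}(2/6)^k=\tfrac12.\tag{8}$$

### B. Expansion in the number of lineages

We introduce a variable $v$ that counts the lineages needed to estimate a term. Put $H=4^\ell$, so that $y_j,z_j\in[1,H]$, and define

$$y_j(v)=H-v(H-y_j),\qquad z_j(v)=H-v(H-z_j),\qquad \beta_I(v)=\frac{v^{|I|+1}A_I}{\prod_{j=a-1}^by_j(v)}.$$

Obtain $\xi_j(v)$ from (7) using $\beta_I(v)$, and set

$$F_j(v)=\ln\frac{y_j(v)}H-\ln\frac{z_j(v)}H+\ln\big(1+\xi_j(v)\big)=\sum_{k\ge1}F_{j,k}\,v^k.$$

At $v=1$ we recover the original quantities, so (6) becomes

$$n\Lambda_n=\sum_{j=2}^{J-1}F_j(1).\tag{9}$$

**Lemma 2.** *Let $R=1+1/(2H)$.*

1. *$F_j$ is analytic on $|v|\le R$, and $|F_{j,k}|\le3\ln(2H)\,R^{-k}$.*
2. *$F_{j,k}$ is a polynomial of degree at most $k$ in the $Z_{s,t}$ with $j-k\le s<t\le j+1$. Its coefficients do not depend on the model.*
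3. *If arbitrary numbers with $|Z_{s,t}|\le2^{\ell(t-s)}$ are substituted into the factors of each monomial of $\sum_{k\le K}F_{j,k}$, the result has modulus at most $24^K$.*

*Proof.* For $|v|\le R$ and $y\in[1,H]$, we have $|v|(H-y)\le H-y/2$. Thus $|y_j(v)|\ge y_j/2$, and the first two logarithms in $F_j$ are analytic with modulus at most $\ln(2H)$. By Lemma 1,

$$|\beta_I(v)|\le(2R)^{|I|+1}(3\eta)^{|I|}\le(27\eta)^{|I|}\le6^{-|I|}.$$

By (8), the third logarithm is analytic with modulus at most $\ln2$. Cauchy's estimate proves part 1.

For part 2, treat the $Z_{s,t}$ as indeterminates. In $y_j(v)$, $z_j(v)$ and $v^{|I|+1}A_I$, the degree of each monomial in these indeterminates is at most its power of $v$. Products, inverses and logarithms of these series preserve that property.

Locality follows by induction in (7). The factor $\beta_{[a,j]}(v)$ involves only windows with $a-2\le s<t\le j+1$, and it uses at least $j-a+2$ powers of $v$. A term of order $k'$ in an accompanying $\xi_i(v)$ involves only windows with $s\ge a-1-k'$ and $t\le j$. So a term of total order $k$ has $s\ge j-k$.

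For part 3, give formal series the weighted $\ell^1$ norm in which $v$ has weight $1/24$ and $Z_{s,t}$ has weight $2^{\ell(t-s)}$. This is a Banach algebra norm. Both $y_j(v)/H$ and $z_j(v)/H$ are within $1/12$ of 1, so $\|1/y_j(v)\|\le2/H$. Equation (5) gives $\|A_I\|\le2^{|I|}H^{|I|+1}$. Hence

$$\|\beta_I(v)\|\le2^{|I|}\,12^{-|I|-1}\le6^{-|I|}.$$

Using (8) again, $\|F_j\|\le2\ln(12/11)+\ln2<1$, which implies part 3. $\square$

### C. The estimator

Fix $K\le M$ and take a group of $K$ lineages. In $\sum_{k\le K}F_{j,k}$, replace each monomial according to

$$Z_{s_1,t_1}\cdots Z_{s_p,t_p}\ \longmapsto\ \prod_{i=1}^p2^{N^{(i)}_{s_i,t_i}},$$

where the superscript labels the lineage. This is possible because $p\le K$. Call the result $S_j$. By independence and Lemma 2,

$$\mathbb E S_j=\sum_{k\le K}F_{j,k},\qquad|S_j|\le24^K.$$

Define $\hat\Lambda$ as the average of $n^{-1}\sum_{j=2}^{J-1}S_j$ over $\lfloor M/K\rfloor$ disjoint groups. Since $J-2\le n$, Eq. (9) and Lemma 2 bound its bias by $6H\ln(2H)R^{-K}$.

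The statistic $S_j$ depends only on blocks $j-K+1,\dots,j+1$. By (A1) and (3), the joint chain of $K$ lineages has Dobrushin coefficient at most $K\eta^g$ over $g$ blocks. Therefore

$$|\operatorname{cov}(S_j,S_{j+K+1+g})|\le2K\eta^g\,24^{2K}\qquad(g\ge0).$$

Bounding the remaining covariances by $24^{2K}$ gives $\operatorname{var}(\sum_jS_j)\le8nK\,24^{2K}$. There are at least $M/(2K)$ groups, so

$$\sqrt{\mathbb E[(\hat\Lambda-\Lambda_n)^2]}\ \le\ 6H\ln(2H)\,R^{-K}+\frac{4K\,24^K}{\sqrt{Mn}}.\tag{10}$$

Choose $K=\min\{M,\,1+\lfloor\ln(Mn)/16\rfloor\}$. Then $K24^K\le e^{4K}\le e^4(Mn)^{1/4}$, and the upper bound in Theorem 1 follows with $c=(\ln R)/16$. $\square$

## IV. Exact error for staged cell cycles

For staged models, the division count in any time window is distributed as a sum of independent Bernoulli variables. This reduces the approximation problem to one real variable.

### A. Zeros of the generating function

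Time is again counted in frames. Fix a window $(s,t]$, and let $f_\mu(\zeta)=\mathbb E_\mu[\zeta^{N_{s,t}}]$ when the stage at time $s$ has law $\mu$.

**Lemma 3.** *All zeros of $f_\mu$ lie in $(-\infty,0]$. For any two laws $\mu,\mu'$, the ratio $g=f_\mu/f_{\mu'}$ satisfies $1/2\le g(2)\le2$. Its $k$th Taylor coefficient at $\zeta=1$ is bounded by a constant depending only on $k$.*

*Proof.* A matrix is *totally nonnegative* if all its minors are nonnegative. We use the theorem of Aissen, Schoenberg and Whitney [8]: a nonzero polynomial $\sum a_k\zeta^k$ with nonnegative coefficients has only real zeros if its Toeplitz matrix $(a_{k'-k})$ is totally nonnegative.

Unwrap the ring onto $\mathbb Z$. Each step is then a nonnegative matrix $B$ supported on the entries $(i,i)$ and $(i,i+1)$. Define

$$U(k,i)=\mu(i\bmod\kappa)\,\mathbf 1\{\lfloor i/\kappa\rfloor=k\},\qquad V(i,k)=\mathbf 1\{\lfloor i/\kappa\rfloor=k\}.$$

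In any minor of $U$, $V$ or $B$, only the identity permutation can contribute. These matrices are thus totally nonnegative, and their rows have finite support. By the Cauchy–Binet formula, the product $UB_1B_2\cdots V$ over the steps in the window is totally nonnegative. Its $(k,k')$ entry is $\mathbb P_\mu(N_{s,t}=k'-k)$. So $f_\mu$ has only real zeros, and none is positive.

Let $\Omega=\mathbb C\setminus(-\infty,0]$. If $g(\zeta)=-\lambda\le0$ for some $\zeta\in\Omega$, the generating function for the mixture $(\mu+\lambda\mu')/(1+\lambda)$ would vanish at $\zeta$. Hence $g$ maps $\Omega$ into itself and fixes 1.

The map $\omega(\zeta)=(\sqrt\zeta-1)/(\sqrt\zeta+1)$ sends $\Omega$ conformally onto the unit disc. Schwarz's lemma gives $|\omega(g(\zeta))|\le|\omega(\zeta)|$. At $\zeta=2$ this says $1/2\le g(2)\le2$. On $|\zeta-1|\le1/2$ it bounds $|g|$ by an absolute constant, and Cauchy's estimate completes the proof. $\square$

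In particular, $r_{s,t}(x)/Z_{s,t}\in[1/2,2]$. The Markov property then gives

$$\big|\ln Z_{0,t}-\ln Z_{0,s}-\ln Z_{s,t}\big|\le\ln2.\tag{11}$$

### B. The optimal estimator

Work with power series in $u$ modulo $u^{M+1}$. For series $f_1,\dots,f_M$ with constant term 1, define

$$\mathcal L(f_1,\dots,f_M)=\sum_{k=1}^M\frac{(-1)^{k-1}}{k\binom Mk}\sum_{|T|=k}\ \prod_{i\in T}(f_i-1),$$

where $T\subset\{1,\dots,M\}$. This map is symmetric and affine in each argument, and $\mathcal L(f,\dots,f)=\ln f$. A symmetric multi-affine map is determined by its diagonal. Comparing diagonals in the $g_i$ therefore gives

$$\mathcal L(fg_1,\dots,fg_M)=\ln f+\mathcal L(g_1,\dots,g_M).\tag{12}$$

Let $q(p)=\sum_{k=0}^Mq_kp^k$ attain $E_M$, and define the linear functional

$$\Phi\Big(\sum_kc_ku^k\Big)=\sum_{k=1}^M(-1)^{k-1}k\,q_k\,c_k.$$

It satisfies $\Phi(\ln(1+pu))=q(p)-q_0$.

Cut the record into $J=\lfloor n/(Ld)\rfloor$ blocks of $Ld$ frames and discard the remainder. If lineage $i$ divides $N_j^{(i)}$ times in block $j$, set

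$$S_j=Lq_0+\Phi\,\mathcal L\Big((1+u)^{N_j^{(1)}},\dots,(1+u)^{N_j^{(M)}}\Big),\qquad\hat\Lambda=\frac1n\sum_{j=1}^JS_j.\tag{13}$$

For two lineages this is simply

$$S_j=Lq_0+\tfrac12(q_1+q_2)\big(N_j^{(1)}+N_j^{(2)}\big)-\tfrac12q_2\big(N_j^{(1)}-N_j^{(2)}\big)^2.$$

To bound the error, fix a block and let $f$ be the unconditional generating function of its count. The block contains at most $L$ divisions. By Lemma 3,

$$f(1+u)=\prod_{a=1}^L(1+p_au)\qquad\text{for some }p_a\in[0,1].$$

Let $\mathcal F_{j-1}$ be the history of all lineages, including their stages, before block $j$. Given $\mathcal F_{j-1}$, the $M$ counts are independent. Their generating functions are $fg_1,\dots,fg_M$, where each $g_i$ is a ratio as in Lemma 3. Expanding at $\zeta=1+u$ and using multi-affinity and (12), we obtain

$$\mathbb E[S_j\mid\mathcal F_{j-1}]=\sum_{a=1}^Lq(p_a)+\Phi\,\mathcal L(g_1,\dots,g_M).$$

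By Lemma 3, the last term is bounded by a constant $C_M$, whatever the block length. Since $\ln f(2)=\sum_a\ln(1+p_a)$,

$$\big|\mathbb E[S_j\mid\mathcal F_{j-1}]-\ln f(2)\big|\le LE_M+C_M.\tag{14}$$

Also $|S_j|\le C_ML^M$, so the sum of the martingale differences $S_j-\mathbb E[S_j\mid\mathcal F_{j-1}]$ has $L^2$ norm at most $C_M\sqrt J\,L^M$. Joining the blocks costs at most $J\ln2$ by (11), and the discarded frames cost at most $L\ln2$. Enlarging $C_M$, we find

$$n\sqrt{\mathbb E[(\hat\Lambda-\Lambda_n)^2]}\ \le\ JLE_M+C_M\big(J+L+\sqrt J\,L^M\big).$$

Take $L=\lfloor(n/d)^{1/(2M+1)}\rfloor$. Then $JL\le n/d$, and each term in parentheses is at most $2(n/d)^{1-1/(2M+1)}$. This proves the upper bound in Theorem 2. $\square$

## V. Limits on every estimator

### A. Environments that $M$ lineages cannot distinguish

We use the standard moment-matching argument [9,10]. By the Hahn–Banach theorem, there is a signed measure on $[0,1]$ of norm one that annihilates polynomials of degree at most $M$ and integrates $\ln(1+p)$ to $E_M$. Doubling its positive and negative parts gives probability measures $\alpha_\pm$ with the same first $M$ moments and

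$$\int\ln(1+p)\,d(\alpha_+-\alpha_-)=2E_M.$$

Let divisions occur only in frames $d,2d,\dots$, independently, with probabilities $p_1,p_2,\dots$. This is a one-stage member of $\mathcal S_d$. For $d=1$, taking $x_t=\chi_t$ places it in every $\mathcal C(m,\rho,Q)$. Its growth rate is

$$\Lambda_n=\frac1n\sum_{j\le n/d}\ln(1+p_j).$$

A data set in which $k_j$ lineages divide in frame $jd$ has probability $\prod_jp_j^{k_j}(1-p_j)^{M-k_j}$. This has degree at most $M$ in each $p_j$. Drawing the $p_j$ independently from $\alpha_+$ or from $\alpha_-$ therefore gives exactly the same law for the data.

The two mean values of $\Lambda_n$ nevertheless differ by $2\lfloor n/d\rfloor E_M/n$. Every estimator must have a bias of at least half this amount for some sequence $(p_j)$. This proves the lower bounds in Theorems 1 and 2. $\square$

### B. When extremal events dominate

We now prove Theorem 3. Suppose first that $\rho<1/2$. Fix $t$ and let $Q_s=\sup r_{s,t}/\inf r_{s,t}$. If $t-s\le d$, then $Q_s\le2$. Otherwise, with $P=h_{s+1}\cdots h_{s+d}$,

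$$Pr_{s+d,t}\le r_{s,t}\le2Pr_{s+d,t}.$$

Since $\delta(P)\le\rho$, it follows that $Q_s\le2+2\rho(Q_{s+d}-1)$. Backward induction gives

$$Q_s\le\frac{2(1-\rho)}{1-2\rho}.$$

Thus (A2) holds and Theorem 1 applies.

Now let $\rho>1/2$, and consider two states, active and dormant. The state changes only in frames divisible by $d$. In such a frame an active cell remains active and divides with probability $\rho$. Otherwise it becomes permanently dormant. This model belongs to $\mathcal H_d(\rho)$.

If the initial cell is dormant, then $\Lambda_n=0$ and no division is seen. If it is active with probability $1/(2M)$, the growth rate is

$$\Lambda_n'\ge\frac{\lfloor n/d\rfloor\ln(2\rho)-\ln(2M)}n,$$

yet with probability at least $1/2$ no division is seen.

Let $X$ be an estimator's output on the record with no divisions, and let $e$ be its worst-case error. The two models force $\|X\|_2\le e$ and $\|X-\Lambda_n'\|_2\le\sqrt2\,e$. Hence $e\ge\Lambda_n'/3$. $\square$

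## VI. Conclusions

Under (A1) and (A2), the freezing transition of Ref. [1] can be avoided by changing the estimator. The rare histories that dominate the population need not be observed, because their contribution can be reconstructed from short stretches of a few simultaneous lineages. A bias exponentially small in $M$ remains, and in an unknown changing environment no method can remove it. Extremal events become an unavoidable obstacle, in the worst case, when a rare phenotype can multiply faster than it is forgotten.

The results have limits. The constants in Theorem 1 are too conservative for experimental design, and we do not claim that the powers of $n$ are optimal. The estimator (13) is much simpler, but its guarantee concerns staged models, which carry no phenotype across a division. Models with unbounded reproductive values, such as Gaussian autoregressions, are outside Theorem 1. The lower bounds in Theorems 1 and 2 use time dependence, so they do not apply when the environment is known to be constant. The critical case $\rho=1/2$ and the exact exponent for $\mathcal C(m,\rho,Q)$ remain open.

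## Appendix A: Inherited generation times

Consider a time-dependent version of the phenotype model in Ref. [1]. A cell born at real time $b$ to a mother of phenotype $x$ draws its phenotype $x'$ from a kernel $k_b(x,\cdot)$. It lives for $\tau(x')\in[\tau_-,\tau_+]$ frames, where $1<\tau_-<\tau_+$. Assume that for some probability measure $\nu$ and some $a\in(0,1]$:

- $a\nu\le k_b(x,\cdot)\le a^{-1}\nu$ for all $b,x$;
- under $\nu$, the lifetime has a density between $a$ and $a^{-1}$ on $[\tau_-,\tau_+]$.

Take the state to be the phenotype $x'$ together with the age $e$. From any state at time $s$, the next birth occurs at a time $b\in(s,s+\tau_+]$ determined by that state. There are at most $m$ births in $m$ frames. For $m>2\tau_+$, the law of the state at time $s+m$ is therefore within factors $a^{\pm m}$ of

$$\mathcal U(s+m-e-b)\,\mathbf 1\{0\le e<\tau(x')\}\,de\,\nu(dx'),$$

where $\mathcal U$ is the renewal density for independent phenotypes of law $\nu$.

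By the renewal density theorem, $\mathcal U$ has a positive finite limit at infinity. For a sufficiently large fixed $m$, any two rows of the $m$-frame kernel are thus within a constant factor $B$ of each other. This gives (A1) with $\rho=1-1/B$ and (A2) with $Q=2^mB$.

## Appendix B: Polynomial approximation of the logarithm

With $p=(1+\cos\varphi)/2$, we have $1+p=|1+\theta e^{i\varphi}|^2/(4\theta)$. Hence

$$\ln(1+p)=-\ln(4\theta)+2\sum_{k\ge1}\frac{(-1)^{k-1}\theta^k}{k}\cos k\varphi.$$

Since $\cos k\varphi$ is a polynomial of degree $k$ in $p$, truncation gives the upper bound in (2).

For the lower bound, average with signs $(-1)^j$ over the points $\varphi=j\pi/(M+1)$, $0\le j\le2M+1$. This functional has norm one. It sends $\cos k\varphi$ to 1 when $k$ is an odd multiple of $M+1$, and to 0 otherwise. It therefore annihilates polynomials of degree at most $M$. The surviving terms of the series all have the same sign, and the first has modulus $2\theta^{M+1}/(M+1)$.

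## Appendix C: Connection to other work

**Functional estimation.** Unbiased estimation of a best polynomial approximation, paired with a moment-matching lower bound, comes from Refs. [9,10]. When frames are independent, our problem concerns many unknown coins, each tossed $M$ times. That setting is treated in Refs. [11,12], and the polynomial description of its error is not new. Our contribution is to obtain the upper bounds for hidden, dependent dynamics, where $\Lambda_n$ is not a sum of functions of separately observed parameters.

**Products of transfer operators.** Ruelle [13] proved analyticity of Lyapunov exponents for positive matrices, and Pollicott [14] gave rapidly convergent approximations when the matrices are known. Extrapolation from integer replica numbers is examined in Ref. [15]. Blocking followed by a cluster expansion is a classical technique in one dimension [16], and conditions close to (A1) and (A2) appear in Ref. [17]. The expansion in Section III is arranged so that its terms involve only observable moments and its order counts lineages.

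**Cumulants and zeros.** Yamauchi et al. [18] expanded population growth in cumulants of lineage fitness. Using a zero-free region to recover a partition function from its first cumulants is the idea behind Barvinok's method [19]. The statistic (13) is a linear combination of Fisher's unbiased cumulant estimators, plus a constant. The first part of Lemma 3 applies classical total positivity [8,20].

**Rare subpopulations.** The example in Section V B uses the familiar mechanism of a subpopulation that sustains itself despite irreversible loss. Öcal, Ghrabli and Stumpf [21] study the associated phase transition for plasmids.
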